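# Does Temporal Difference Learning Need Averaging? Instance-Optimality from Random Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the last iterate of temporal difference (TD) learning can attain the local minimax risk of policy evaluation through the choice of stepsizes alone, with neither averaging nor variance reduction. Let $H=(1-\gamma)^{-1}$ be the effective horizon. If all states share a stepsize, it cannot. On a directed cycle, every sequence of real stepsizes loses a factor of order $H^{1/4}$, however large the sample, and the exponent $1/4$ is exact. The answer changes if each state multiplies an exponentially decaying stepsize by its own random number, drawn once and independently of the data. The last iterate is then instance-optimal up to logarithmic factors on every Markov reward process, given $N\ge\widetilde O(H^3)$ samples per state. In state-wise mean-squared error, the loss is a single factor $\log(H\log N)$ in any dimension. Neither the randomization nor a factor $\log H$ can be removed from this guarantee.

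## 1 Introduction

Policy evaluation is the problem of estimating the long-term reward of a fixed policy from sampled transitions. Its difficulty varies widely between instances. Khamaru, Pananjady, Ruan, Wainwright and Jordan [7] identified the functional that governs this difficulty in the $\ell_\infty$-norm under a generative model. They also studied two modifications of the TD algorithm [18]. Polyak–Ruppert averaging attains their benchmark asymptotically, and a variance-reduced method, VRPE, attains it up to logarithms from about $H^3$ samples per state.

Both modifications add an explicit average to the TD recursion, of iterates in one case and of Bellman operators in the other. In stochastic optimization, a well-chosen stepsize schedule can do nearly the same work as an average [5, 6]. The same is true of TD in the worst case over instances [8]. This paper asks whether it is true instance by instance: *is there a choice of stepsizes for which the unmodified TD recursion is locally minimax optimal?*

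### 1.1 Related work

**Instance-dependent guarantees:** Besides [7], instance-dependent bounds are known for the plug-in estimator [14], for averaged stochastic approximation [12, 16], and for other variance-reduced schemes [9, 11]. Devraj and Meyn [4] obtain the optimal asymptotic covariance for a last iterate, using a full matrix gain estimated from the data. We know of no earlier guarantee of this kind, on all instances, for an unaveraged TD iterate with scalar or diagonal stepsizes.

**Last-iterate theory:** Wainwright [19] bounds the last iterate by monotonicity arguments, which we also use. Li et al. [8] show that synchronous TD is minimax optimal in the worst case, and Peng [15] extends this to Markovian data. For least squares, Ge et al. [5] show that geometric stepsize decay is optimal up to the logarithm of the condition number. Li et al. [10] analyze exponential decay for TD, with bounds in terms of a noise variance and a smallest eigenvalue. Our first theorem shows that the near-optimality found for least squares fails for TD.

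**Random rates and hitting times:** Blier et al. [1] give the units of a neural network random learning rates in order to avoid tuning. We use random rates to lower the variance below what any tuned common rate can achieve. Our analysis borrows three ideas. TD weights can be represented by a particle moving backward in time, as in [15]. A sum of heavy-tailed holding times is dominated by a few terms, as in Bouchaud's trap model [2, 3]. Finally, Norris, Peres and Zhai [13] show that a hitting time of an $n$-state chain equals $t$ with probability at most $n/t$. Lemma 4 is an inequality in the same spirit, with $n$ replaced by a pathwise effective number of states.

### 1.2 Contributions

**Suboptimality of common stepsizes:** Theorem 1 gives an instance on which every stepsize sequence shared by the states loses a factor $H^{1/4}$ in error, and hence $\sqrt H$ in sample size. On disjoint copies of this instance, the loss persists even if the stepsizes are chosen after seeing the data. Proposition 1 gives a matching upper bound, up to logarithms, on all instances.

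**Optimality of staggered stepsizes:** Theorem 2, our main result, shows that the polynomial loss disappears when the states begin to decay their stepsizes at independent random times. The required sample size has the same order as that of VRPE, up to logarithms.

**Limits of oblivious stepsizes:** Proposition 2 concerns schedules chosen without knowledge of the instance. Deterministic ones lose $H^{1/4}$ in state-wise error when the dimension is large, even if they vary across states. Random ones lose at least $\sqrt{\log H}$.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and use $c$ for positive universal constants whose value may vary. The relation $\preceq$ is entrywise, for both vectors and matrices. The span $\|\theta\|_{\rm span}$ is the largest entry of $\theta$ minus the smallest. For a random variable $X$, we write $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. Logarithms are natural unless a base is shown.

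## 2 Background and problem formulation

### 2.1 Markov reward processes and value functions

A Markov reward process (MRP) on $[D]$ consists of a stochastic matrix $P$, a reward vector $r$ and a discount factor, which we take to satisfy $\gamma\in[1/2,1)$. Put
$$A=I-\gamma P,\qquad U=A^{-1}=\sum_{d\ge0}\gamma^dP^d .$$
Then $U\succeq I$, and each row of $U$ sums to $H$. The value function is $\theta^*=Ur$.

### 2.2 Observation model

We use the synchronous model of [7]. In round $k\in[N]$, each state $i$ yields a successor drawn from $P(i,\cdot)$ and a reward $R_k(i)\sim\mathcal N(r_i,\sigma_r^2)$. All these variables are independent. Row $i$ of the matrix $Z_k$ is the indicator of the successor of $i$.

### 2.3 Temporal difference learning and its stepsizes

Given stepsizes $\alpha_k(i)$, let $\Lambda_k=\operatorname{diag}(\alpha_k(1),\dots,\alpha_k(D))$. The TD recursion is
$$\theta_{k+1}=\theta_k+\Lambda_k\,(R_k+\gamma Z_k\theta_k-\theta_k), \tag{1}$$
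and our estimate is always the last iterate $\theta_{N+1}$.

A schedule is *common* if $\alpha_k(i)$ does not depend on $i$. It is *oblivious* if it takes values in $[0,1]$, is independent of the samples, and has a law depending only on $(N,D,\gamma)$. Along with the $\ell_\infty$-error, we consider the state-wise error
$$\operatorname{err}_N=\max_{\ell\in[D]}\|\theta_{N+1}(\ell)-\theta^*(\ell)\|_{L^2},$$
where the expectation includes any randomness in the schedule.

## 3 Main results

We first recall the benchmark. We then treat common stepsizes, staggered stepsizes and general oblivious stepsizes in turn.

**Local complexity measures:** Let $\sigma_i^2$ be the variance of $\theta^*(j)$ when $j\sim P(i,\cdot)$. The functionals of [7] are
$$\nu^2=\max_\ell\sum_iU_{\ell i}^2\sigma_i^2,\qquad \rho^2=\sigma_r^2\max_\ell\sum_iU_{\ell i}^2,\qquad b=H\|\theta^*\|_{\rm span}.$$
We merge the first two by setting
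$$v_i=\gamma^2\sigma_i^2+\sigma_r^2,\qquad \varsigma^2=\max_\ell\sum_iU_{\ell i}^2v_i ,$$
so that $(\gamma\nu+\rho)/2\le\varsigma\le\gamma\nu+\rho$.

By [7, Proposition 1], the local asymptotic minimax risk, normalized by $\sqrt N$, is the expected $\ell_\infty$-norm of a centered Gaussian vector whose largest coordinate variance is $\varsigma^2$. By [7, Theorem 1], the finite-sample local minimax risk is at least $c\varsigma/\sqrt N$ once $N\gtrsim\max\{H^2,b^2/\nu^2\}$. Our benchmark is therefore $\varsigma/\sqrt N$. The proofs below do not use these two results.

### 3.1 Suboptimality of common stepsizes

Let $H\ge4$ be an integer. The *cycle instance* has states $\mathbb Z/H\mathbb Z$, deterministic transitions $i\to i+1$, reward noise $\sigma_r=1$, and rewards $r=Ae_0$, where $e_0$ is the indicator of state $0$. Thus $\theta^*=e_0$, $\|r\|_\infty=1$, and
$$\varsigma^2=(1-\gamma^H)^{-2}\sum_{d=0}^{H-1}\gamma^{2d}\le3H. \tag{2}$$

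**Theorem 1.** *Let $N\ge H^3$ and $\theta_1=0$.*

*(a) On the cycle instance, every common schedule $(\alpha_1,\dots,\alpha_N)\in\mathbb R^N$ satisfies*
$$\min\big\{\operatorname{err}_N,\ \mathbb E\|\theta_{N+1}-\theta^*\|_\infty\big\}\ge c\,H^{1/4}\frac{\varsigma}{\sqrt N}.$$

*(b) On $32(NH+1)^2$ disjoint copies of the cycle instance, with probability at least $3/4$,*
$$\inf_{(\alpha_1,\dots,\alpha_N)\in\mathbb R^N}\|\theta_{N+1}-\theta^*\|_\infty\ge c\,H^{1/4}\frac{\varsigma}{\sqrt N}.$$

The stepsizes may be tuned to the instance and to $N$, and they may be negative or larger than one. Part (b) also covers every data-dependent rule for a common stepsize. Since $N$ can be arbitrarily large, the loss is not a burn-in effect.

An informal explanation is as follows. An efficient estimate of $\theta^*(\ell)$ weights all $N$ rewards observed at state $\ell+d$ equally. In TD, such a reward must pass through $d$ intermediate updates. With a common stepsize, the total delay concentrates, with relative fluctuations of order $d^{-1/2}$. For $d\asymp H$, the last iterate therefore draws on only a fraction $H^{-1/2}$ of these rewards. This suggests choosing the delays so that they obey no law of large numbers.

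### 3.2 Staggered stepsizes

For $N\ge2$, define
$$G=200H\log^2N,\qquad \alpha=\frac GN,\qquad T=\frac N{6\log G},\qquad \beta_k=\frac1T\,e^{(N-k)/T}.$$
Draw $u_1,\dots,u_D$ independently and uniformly from $[1/G,1]$, and run the recursion (1) with
$$\alpha_k(i)=\min\{\alpha,\ u_i^2\beta_k\}. \tag{3}$$
Each state holds the stepsize $\alpha$ for a while and then decays it exponentially. The factor $u_i^2$ advances the start of the decay by $2T\log(1/u_i)$ rounds, so we call this oblivious schedule *staggered*.

**Theorem 2.** *Suppose that $N\ge HG^2$. For any MRP and any initialization, set $\varepsilon_0=N^{-\log N}\|\theta_1-\theta^*\|_\infty$. The schedule (3) has the following guarantees.*

*(a) The state-wise error satisfies*
$$\operatorname{err}_N\le\varepsilon_0+c\,\varsigma\sqrt{\frac{\log G}{N}}.$$

*(b) Let $\delta\in(0,1)$, and suppose also that $N\ge16HG\log(8D/\delta)$. With probability at least $1-\delta$,*
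$$\|\theta_{N+1}-\theta^*\|_\infty\le\varepsilon_0+c\log(8D/\delta)\Big\{\varsigma\sqrt{\frac{\log G}{N}}+\frac{\log^2N}{N}\,b\Big\}.$$

**Comparison with variance reduction:** Part (b) has the same terms $\varsigma/\sqrt N$ and $b/N$ as the guarantee for VRPE in [7, Theorem 2], with larger logarithmic factors. Both require $N\gtrsim H^3$ up to logarithms. When $N\ge b^2/\nu^2$, the noise terms match the local minimax lower bound up to logarithms. Part (a) involves neither $D$ nor $b$.

**The effect of staggering:** Setting every $u_i$ to one turns (3) into a common schedule. Its performance shows that the exponent in Theorem 1 is exact.

**Proposition 1.** *If $u_i=1$ for all $i$, then both parts of Theorem 2 hold with $\log G$ replaced by $\sqrt{G\log G}$.*

The leading term then has order $H^{1/4}\varsigma/\sqrt N$, up to logarithms.

### 3.3 Lower bounds for oblivious stepsizes

**Proposition 2.** *Let $H\ge8$ be an integer, and let $N\ge H^3$ and $\theta_1=0$.*

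*(a) For $D$ sufficiently large in terms of $(N,H)$, each deterministic oblivious schedule has an instance on which $\operatorname{err}_N\ge cH^{1/4}\varsigma/\sqrt N$.*

*(b) For $D=2$, each oblivious schedule has an instance on which $\operatorname{err}_N\ge c\,\varsigma\sqrt{(\log H)/N}$.*

*In both cases, the instance satisfies $\|r\|_\infty\le1$ and $\varsigma>0$.*

By part (a), the dimension-free guarantee of Theorem 2(a) requires randomization. Part (b) is an elementary scalar bound. Since $\log G\asymp\log H$ for $N\le e^H$, it shows that Theorem 2(a) is optimal among oblivious schedules, up to a constant, throughout that range.

## 4 Proofs

Write $\Delta_k=\theta_k-\theta^*$ and $\xi_k=R_k-r+\gamma(Z_k-P)\theta^*$. The variables $\xi_k(i)$ are independent and centered, with variances $v_i$. For $k\le n$, define
$$\Phi_{n,k}=(I-\Lambda_nA)\cdots(I-\Lambda_{k+1}A),\qquad W_{n,k}=\Phi_{n,k}\Lambda_k,$$
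with $\Phi_{n,n}=I$. The recursion (1) becomes
$$\Delta_{k+1}=(I-\Lambda_k+\gamma\Lambda_kZ_k)\Delta_k+\Lambda_k\xi_k, \tag{4}$$
and unrolling it gives
$$\Delta_{n+1}=\Phi_{n,0}\Delta_1+\sum_{k=1}^nW_{n,k}\xi_k+\gamma\sum_{k=1}^nW_{n,k}(Z_k-P)\Delta_k. \tag{5}$$

### 4.1 Proof of Theorem 1

**Proof of part (a):** On the cycle $Z_k=P$, so the last sum in (5) vanishes. The orthonormal Fourier basis diagonalizes $A$, with eigenvalues $a_j=1-\gamma e^{2\pi\mathrm ij/H}$. Every Fourier coefficient of $\Delta_1=-e_0$ has modulus $H^{-1/2}$. Hence
$$\mathbb E\|\Delta_{N+1}\|_2^2=\sum_{j=0}^{H-1}\Big\{\frac1H\prod_{k}|1-\alpha_ka_j|^2+\sum_k\alpha_k^2\prod_{t>k}|1-\alpha_ta_j|^2\Big\}. \tag{6}$$

Fix $j$, and put
$$x=\operatorname{Re}a_j,\qquad \phi=\prod_k(1-\alpha_kx),\qquad w_k=\alpha_k\prod_{t>k}(1-\alpha_tx).$$
Since the stepsizes are real, $|1-\alpha_ta_j|\ge|1-\alpha_tx|$. The $j$th term of (6) is therefore at least $\phi^2/H+\sum_kw_k^2$. Telescoping gives $\phi+x\sum_kw_k=1$, so the Cauchy–Schwarz inequality yields
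$$\frac{\phi^2}H+\sum_kw_k^2\ge\frac1{H+Nx^2}.$$

For $0\le j\le\sqrt H$, we have $0<x\le1/H+2\pi^2j^2/H^2\le21/H$. Since $N\ge H^3$, this gives $H+Nx^2\le442N/H^2$. There are at least $\sqrt H$ such indices, so
$$\frac1H\,\mathbb E\|\Delta_{N+1}\|_2^2\ge\frac{H^{3/2}}{442N}. \tag{7}$$
Some coordinate of $\Delta_{N+1}$ has second moment at least this large. That coordinate is Gaussian, and every Gaussian $X$ satisfies $\mathbb E|X|\ge\frac12\|X\|_{L^2}$. The claim follows from (2).

**Proof of part (b):** Taking disjoint copies does not change $\varsigma$. Let $n=NH+1$ and $m=32n^2$. For $s\in[m]$, let $g_s\in\mathbb R^n$ consist of the entry $1$ followed by the reward noise variables of copy $s$.

For any common schedule, the final error on copy $s$ is $Mg_s$, where the $H\times n$ matrix $M$ depends only on the schedule. Inequality (7) says that $\|M\|_F^2/H\ge H^{3/2}/(442N)$ for every schedule.

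The matrix $S=m^{-1}\sum_sg_sg_s^\top$ has mean $I$, and each of its entries has variance at most $2/m$. Thus $\mathbb E\|S-I\|_F^2\le1/16$. By Markov's inequality, the least eigenvalue of $S$ is at least $1/2$ with probability at least $3/4$. On this event, for all schedules at once,
$$\|\Delta_{N+1}\|_\infty^2\ge\frac1{mH}\sum_s\|Mg_s\|_2^2=\frac{\operatorname{tr}(MSM^\top)}H\ge\frac{\|M\|_F^2}{2H}.$$
The claim again follows from (2). ∎

### 4.2 Proof of Theorem 2

#### 4.2.1 Proof structure

The assumption $N\ge HG^2$ implies
$$200H\le G\le N,\qquad\alpha\le\tfrac12,\qquad1\le T\le N,\qquad\alpha T\ge32H\log N. \tag{8}$$
The first two lemmas hold for every fixed $u\in[1/G,1]^D$.

**Lemma 1.** *Let $1\le k\le n\le N$. The matrix $\Phi_{n,k}$ is nonnegative with row sums at most one, and:*

*(a) $\Phi_{n,k}U\preceq U$ and $\sum_{t=1}^nW_{n,t}\preceq U$;*

*(b) $W_{n,k}\preceq\big(\max_i\alpha_k(i)\big)\,U$;*

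*(c) $\beta_nW_{n,k}(j,i)\le\beta_k\,\alpha_n(j)\,U_{ji}/U_{jj}$ for all states $i,j$.*

See Appendix A.1 for the proof. The next lemma, proved in Appendix A.2, reduces the theorem to a bound on
$$V_\ell=\sum_{k=1}^N\sum_{i}W_{N,k}(\ell,i)^2v_i,$$
which is a function of $u$.

**Lemma 2.** *We can write $\Delta_{N+1}=\Delta'+\Delta''$ with $\|\Delta'\|_\infty\le\varepsilon_0$, in such a way that for every state $\ell$ and every $2\le p\le N/(16HG)$,*
$$\big(\mathbb E[\,|\Delta''(\ell)|^p\mid u\,]\big)^{1/p}\le c\Big\{\sqrt{pV_\ell}+\frac{p\,\varsigma}{\sqrt N}+p\,\alpha\|\theta^*\|_{\rm span}\Big\}.$$
*For $p=2$, the last term can be omitted.*

The randomness of the schedule enters through the following estimate.

**Lemma 3.** *For every state $\ell$ and every $p\ge1$, we have $\|V_\ell\|_{L^p}\le c\,p\,\varsigma^2/T$.*

Given these lemmas, take the $L^p$-norm over $u$ in Lemma 2. Using $\|\sqrt{V_\ell}\|_{L^p}\le\|V_\ell\|_{L^p}^{1/2}$ and $\alpha\|\theta^*\|_{\rm span}=200\,b\log^2N/N$, we obtain
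$$\|\Delta''(\ell)\|_{L^p}\le c\,p\Big\{\varsigma\sqrt{\frac{\log G}N}+\frac{\log^2N}N\,b\Big\}.$$
The choice $p=2$ is admissible by (8), and the last term is then absent. This proves part (a).

For part (b), take $p=\log(8D/\delta)$. By Markov's inequality, $|\Delta''(\ell)|$ exceeds $e$ times its $L^p$-norm with probability at most $e^{-p}$. A union bound over $\ell$ completes the proof. ∎

#### 4.2.2 Proof of Lemma 3

Fix $\ell$. We interpret the weights $W_{N,k}(\ell,i)$ as probabilities for a particle that moves backward in time from $X_N=\ell$.

If $X_k=j$, the particle *fires* at time $k$ with probability $\alpha_k(j)$. If it does not fire, then $X_{k-1}=j$. If it fires, it is killed with probability $1-\gamma$, and otherwise $X_{k-1}\sim P(j,\cdot)$. The transition matrix from time $k$ to time $k-1$ is $I-\Lambda_kA$. Consequently, if $F_{k,i}$ is the event that the particle fires from state $i$ at time $k$, then
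$$\mathbb P(F_{k,i}\mid u)=W_{N,k}(\ell,i).$$

For a nonzero vector $x\succeq0$, define $\mathsf n(x)=\|x\|_1^2/\|x\|_2^2$. This is at most the number of nonzero entries of $x$. When the particle is alive at time $k$, put
$$O_k(j)=\sum_{t=k}^N\beta_t\,\mathbf 1\{X_t=j\},\qquad K_k=\mathsf n(O_k).$$
Thus $K_k$ is the effective number of states among which the particle has divided its weighted time. The total $\|O_k\|_1$ is deterministic, and satisfies
$$B_k:=\sum_{t=k}^N\beta_t\ \ge\ \beta_k\int_0^Te^{-s/T}ds\ \ge\ \frac{\beta_kT}2\qquad\text{for }k\le N-T. \tag{9}$$

The first step shows that firing times cannot concentrate unless $K_k$ is large.

**Lemma 4.** *For every state $i$ and every $k\le N-T$,*
$$W_{N,k}(\ell,i)^2\le\frac{4U_{\ell i}}T\ \mathbb E\big[K_k\mathbf 1_{F_{k,i}}\mid u\big].$$

See Appendix A.3 for the proof.

The second step shows that $K_k$ is typically of constant order, whatever route the particle takes. To separate the route from its timing, let $Y_0=\ell,Y_1,\dots$ be a killed Markov chain with kernel $\gamma P$. Let $E_0,E_1,\dots$ be independent standard exponential variables. Take $Y$, $E$ and $u$ independent.

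Sojourn $m$ of the particle takes place at $Y_m$, and sojourn $0$ begins at time $N$. If sojourn $m$ begins at time $s$, it ends with a firing at the largest time $\tau_m\in[s]$ such that
$$\sum_{t=\tau_m}^s-\log\big(1-\alpha_t(Y_m)\big)\ge E_m. \tag{10}$$
The next sojourn begins at time $\tau_m-1$. If there is no such time, we set $\tau_m$ and all subsequent firing times to zero. This construction has the law described above.

For a fixed path $y=(y_0,\dots,y_d)$ with $y_0=\ell$, run the construction with $Y_m=y_m$, and define
$$w(y)=\prod_{m=1}^d\gamma P(y_{m-1},y_m),\qquad K(y)=\begin{cases}K_{\tau_d}&\text{if }1\le\tau_d\le N-T,\\0&\text{otherwise.}\end{cases}$$
The variable $K(y)$ depends only on $(u,E)$, and $K(y)\le\min\{d+1,N\}$. Partitioning $F_{k,i}$ according to the path taken gives
$$\sum_{k\le N-T}\mathbb E\big[K_k\mathbf 1_{F_{k,i}}\mid u\big]=\sum_{y:\,\ell\to i}w(y)\,\mathbb E[K(y)\mid u],\qquad\sum_{y:\,\ell\to i}w(y)=U_{\ell i}. \tag{11}$$
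Call $y$ *short* if $d+1\le d_*:=\alpha T/16$, and *long* otherwise.

**Lemma 5.** *For every short path $y$ and every $p\ge1$, we have $\|K(y)\|_{L^p}\le c\,p$.*

See Appendix A.4 for the proof.

We now combine the two steps. For $k>N-T$, we have $\alpha_k(i)\le e/T$. By Lemma 1(a) and (b), these rounds contribute at most $e\varsigma^2/T$ to $V_\ell$. Lemma 4 and (11) then give
$$V_\ell\le\frac{e\varsigma^2}T+\frac4T\sum_iv_iU_{\ell i}\sum_{y:\,\ell\to i}w(y)\,\mathbb E[K(y)\mid u].$$
By Lemma 5 and the inequalities of Minkowski and Jensen, the short paths contribute at most $cp\sum_iv_iU_{\ell i}^2\le cp\,\varsigma^2$ to the $L^p$-norm of the double sum.

For the long paths, (8) gives $d_*\ge2H\log N$. Their total weight, over all endpoints, is therefore at most $H\gamma^{d_*-1}\le2H/N^2$. Moreover, $K(y)\le N$, and
$$v_iU_{\ell i}\le(\sqrt{v_i}\,U_{ii})(\sqrt{v_i}\,U_{\ell i})\le\varsigma^2.$$
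The long paths thus contribute at most $2H\varsigma^2/N\le\varsigma^2$. ∎

### 4.3 Proof of Proposition 1

By Lemma 2, it suffices to show that $V_\ell\le c\sqrt{\alpha/T}\,\varsigma^2$, since $\sqrt{\alpha/T}=\sqrt{6G\log G}/N$.

Let $S_k$ be a sum of independent Bernoulli variables with means $\alpha_{k+1},\dots,\alpha_N$. For a common schedule,
$$\Phi_{N,k}=\sum_d\mathbb P(S_k=d)\,\gamma^dP^d\preceq\max_d\mathbb P(S_k=d)\cdot U.$$
We have $|\mathbb Ee^{\mathrm isS_k}|\le\exp\{-\operatorname{Var}(S_k)(1-\cos s)\}$, so Fourier inversion bounds the maximum by $c/\sqrt{\operatorname{Var}S_k}$.

If $k\le N-T$, then $\alpha_k/e\le\alpha_t\le1/2$ for $k<t\le k+T$. Hence $\operatorname{Var}S_k\ge c\,\alpha_kT$, and $W_{N,k}\preceq c\sqrt{\alpha/T}\,U$. If $k>N-T$, the same bound follows from Lemma 1(b), because $\alpha_k\le e/T$ and $\alpha T\ge1$. Together with $\sum_kW_{N,k}\preceq U$, this proves the claim. ∎

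### 4.4 Proof of Proposition 2

**Proof of part (a):** On the cycle instance, $\operatorname{err}_N$ is a continuous function of the schedule on the compact set $[0,1]^{N\times H}$. By (7), it is at least $\mu=H^{3/4}/\sqrt{442N}$ at every common schedule. By uniform continuity, there is an $\epsilon>0$ such that it is at least $\mu/2$ whenever the $H$ stepsize sequences are within $\epsilon$ of one another in the $\ell_\infty$-norm.

If $D\ge H\lceil1/\epsilon\rceil^N$, the pigeonhole principle provides $H$ states with this property. Place the cycle instance on them. Give every other state mean reward zero and a deterministic transition into the cycle. The added states do not affect the iterates on the cycle, and $\varsigma^2\le1+3H$. The claim follows.

**Proof of part (b):** We use two-state chains of the form considered in [7]. Let $J=\lfloor\log_2H\rfloor-2$, and let $a$ range over the $J$ values $2^{-2},\dots,2^{-J-1}$, all of which are at least $2/H$.

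State 1 returns to itself with probability $\eta=(1-a)/\gamma\in(0,1)$, and otherwise moves to the absorbing state 2. Take $r=(a,0)$ and $\sigma_r=0$. Then
$$\theta^*=(1,0),\qquad 0<v_1=\gamma^2\eta(1-\eta)\le a,\qquad \varsigma^2=v_1/a^2\le H.$$

Condition on the schedule, and write
$$\alpha_k=\alpha_k(1),\qquad s_k=\sum_{t>k}\alpha_t,\qquad\phi_k=\prod_{t>k}(1-a\alpha_t)\ge e^{-2as_k}.$$
The iterate at state 2 remains zero. By (5) and the orthogonality of martingale increments,
$$\mathbb E\,\Delta_{N+1}(1)^2=\phi_0^2+v_1\sum_k\alpha_k^2\phi_k^2\,\mathbb E\,\theta_k(1)^2,\qquad \mathbb E\,\theta_k(1)\ge1-e^{-a(s_0-s_{k-1})}.$$

Let $I_a=\{k\in[N]:1/a\le s_k<2/a\}$. There are two cases.

- If $s_0\le4/a$, the mean-squared error is at least $\phi_0^2\ge e^{-16}\varsigma^2/H$.
- If $s_0>4/a$, then $\sum_{k\in I_a}\alpha_k\ge1/a-1\ge1/(2a)$, because the stepsizes are at most one. Each $k\in I_a$ has $\phi_k\ge e^{-4}$ and $s_{k-1}\le3/a$, so that $\mathbb E\,\theta_k(1)\ge1/2$. By Cauchy–Schwarz, the mean-squared error is at least $c\,\varsigma^2/|I_a|$.

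The sets $I_a$ are disjoint, so at least half of them have size at most $2N/J$. For each such $a$, both cases give $\mathbb E\,\Delta_{N+1}(1)^2/\varsigma^2\ge cJ/N$. Averaging over $a$ and then over the schedule produces a fixed $a$ with the stated property. ∎

## 5 Discussion

Stepsizes alone can make TD learning instance-optimal up to logarithms, provided that they differ across states. For common stepsizes, the worst-case ratio of the state-wise error to $\varsigma/\sqrt N$ is $H^{1/4}$ up to logarithms. Independent staggering reduces it to $\sqrt{\log(H\log N)}$, which is optimal among oblivious schedules for $HG^2\le N\le e^H$.

Several questions remain. The schedule (3) requires $N$ in advance, and we have not optimized its constants or the logarithms in Theorem 2(b). Proposition 2(a) uses a very large state space, so it leaves open what deterministic schedules can do when $D$ is polynomial in $H$. It would also be interesting to know whether staggering has the same effect for $Q$-learning, or when the samples come from a single trajectory.

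## A Proofs of auxiliary lemmas for Theorem 2

### A.1 Proof of Lemma 1

Each factor $I-\Lambda_tA=I-\Lambda_t+\gamma\Lambda_tP$ is nonnegative with row sums at most one, so the same holds for $\Phi_{n,k}$.

**Proof of part (a):** We have $(I-\Lambda_tA)U=U-\Lambda_t\preceq U$, and iterating gives $\Phi_{n,k}U\preceq U$. Also $W_{n,t}=(\Phi_{n,t}-\Phi_{n,t-1})U$, so that $\sum_tW_{n,t}=U-\Phi_{n,0}U\preceq U$.

**Proof of part (b):** Since $I\preceq U$, we have $\Lambda_k\preceq(\max_i\alpha_k(i))\,U$. Multiply on the left by $\Phi_{n,k}$ and apply part (a).

**Proof of part (c):** We use downward induction on $k$. The case $k=n$ holds because $W_{n,n}=\Lambda_n$. For the inductive step, write
$$W_{n,k-1}=W_{n,k}\,(I-A\Lambda_k)\,\Lambda_k^{-1}\Lambda_{k-1}.$$
The matrix $I-A\Lambda_k=I-\Lambda_k+\gamma P\Lambda_k$ is nonnegative, and $U(I-A\Lambda_k)=U-\Lambda_k\preceq U$. Right multiplication by this matrix therefore preserves any upper bound on a row vector by a nonnegative multiple of $U_{j\cdot}$. By (3), the entries of the diagonal matrix $\Lambda_k^{-1}\Lambda_{k-1}$ are at most $\beta_{k-1}/\beta_k$. This completes the induction. ∎

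### A.2 Proof of Lemma 2

All expectations in this proof are conditional on $u$. Split the solution of the linear recursion (4) as $\Delta_k=\Delta_k'+\Delta_k''$. Here $\Delta_k'$ starts from $\Delta_1$ and omits the term $\Lambda_k\xi_k$, while $\Delta_k''$ starts from zero. The vectors in the lemma are their values at $k=N+1$.

**The initial error:** The matrix in (4) is nonnegative, with row sums $1-\alpha_k(i)/H$. For $k\le N/2$, we have $u_i^2\beta_k\ge G^{-2}G^3/T\ge\alpha$, so all stepsizes equal $\alpha$. Hence
$$\|\Delta'_{N+1}\|_\infty\le(1-\alpha/H)^{\lfloor N/2\rfloor}\|\Delta_1\|_\infty\le e^{-G/(3H)}\|\Delta_1\|_\infty\le\varepsilon_0.$$

**The noise:** The sequence $\Delta_k''$ satisfies (5) without its first term. By Lemma 1, we have $W_{n,k}(\ell,i)\le\alpha\min\{1,U_{\ell i}\}$ and $\sum_kW_{n,k}(\ell,i)\le U_{\ell i}$. Therefore, for all $n$ and $\ell$,
$$V_{n,\ell}:=\sum_{k,i}W_{n,k}(\ell,i)^2v_i\le\alpha\varsigma^2,\qquad\sum_{k,i}W_{n,k}(\ell,i)^2\le\alpha H. \tag{12}$$

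Coordinate $\ell$ of the first sum in (5) has variance $V_{n,\ell}$. It consists of a Gaussian part and independent centered terms bounded by $h=\alpha\|\theta^*\|_{\rm span}$. By Bernstein's inequality, its $L^p$-norm is at most $c(\sqrt{pV_{n,\ell}}+ph)$. When $p=2$, this holds with $h=0$.

For the second sum, we use the following inequality of Rio [17]: if $p\ge2$ and $d_1,d_2,\dots$ are martingale differences, then
$$\Big\|\sum_sd_s\Big\|_{L^p}^2\le(p-1)\sum_s\|d_s\|_{L^p}^2.$$
Let $M_*=\max_{k\le N+1}\max_j\|\Delta_k''(j)\|_{L^p}$, which is finite. The variables $((Z_k-P)\Delta_k'')_i$, ordered lexicographically in $(k,i)$, are martingale differences. Since $Z_k$ is independent of $\Delta_k''$, each has $L^p$-norm at most $2M_*$. Using (12), we conclude that
$$\|\Delta''_{n+1}(\ell)\|_{L^p}\le c\big(\sqrt{pV_{n,\ell}}+ph\big)+2\sqrt{p\alpha H}\,M_*. \tag{13}$$

The assumption on $p$ gives $2\sqrt{p\alpha H}\le1/2$. Maximizing (13) over $(n,\ell)$ and rearranging yields $M_*\le c(\sqrt{p\alpha}\,\varsigma+ph)$. Substituting this into (13) with $n=N$ gives
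$$\|\Delta''_{N+1}(\ell)\|_{L^p}\le c\big(\sqrt{pV_\ell}+p\,\alpha\sqrt H\,\varsigma+ph\big).$$
Finally, $\alpha\sqrt H\le N^{-1/2}$, because $N\ge HG^2$. ∎

### A.3 Proof of Lemma 4

We again condition on $u$. Expanding the square gives
$$\|O_k\|_2^2\le2\sum_{k\le t\le s\le N}\beta_s\beta_t\,\mathbf 1\{X_s=X_t\}.$$
By the Markov property of the particle,
$$
\begin{aligned}
\mathbb E\big[\|O_k\|_2^2\mathbf 1_{F_{k,i}}\big]
&\le2\sum_{s=k}^N\beta_s\sum_j\Phi_{N,s}(\ell,j)\sum_{t=k}^s\Phi_{s,t}(j,j)\,\beta_tW_{t,k}(j,i)\\
&\overset{(i)}\le2\beta_k\sum_{s=k}^N\beta_s\sum_j\Phi_{N,s}(\ell,j)\,\frac{U_{ji}}{U_{jj}}\sum_{t=k}^sW_{s,t}(j,j)\\
&\overset{(ii)}\le2\beta_kB_kU_{\ell i}.
\end{aligned}
$$
Step (i) uses Lemma 1(c) and the identity $\Phi_{s,t}(j,j)\alpha_t(j)=W_{s,t}(j,j)$. Step (ii) uses both claims of Lemma 1(a).

Dividing by $B_k^2$ and applying (9) gives
$$\mathbb E\big[K_k^{-1}\mathbf 1_{F_{k,i}}\big]\le\frac{4U_{\ell i}}T.$$
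The lemma follows from the Cauchy–Schwarz inequality
$$\mathbb P(F_{k,i})^2\le\mathbb E\big[K_k^{-1}\mathbf 1_{F_{k,i}}\big]\ \mathbb E\big[K_k\mathbf 1_{F_{k,i}}\big].\qquad∎$$

### A.4 Proof of Lemma 5

We need a quantitative form of the fact that a heavy-tailed sum is carried by a few terms. The bound must be uniform in the number of terms and in their weights.

**Lemma 6.** *Let $\lambda_1,\dots,\lambda_n>0$, let $u_1,\dots,u_n$ be independent and uniform on $(0,1)$, and put $x_j=\lambda_j/u_j^2$. Then for every $q>0$,*
$$\mathbb P\big(\mathsf n(x)>18q\big)\le3e^{-q/8}.$$

*Proof.* Since $\mathsf n(x)\le n$, we may assume that $q<n$. We have $\mathbb P(x_j>z)=\min\{1,\sqrt{\lambda_j/z}\}$. By continuity, there is a $z>0$ with $\sum_j\mathbb P(x_j>z)=q$. Direct integration gives
$$\mathbb E\big[x_j\mathbf 1\{x_j\le z\}\big]\le z\,\mathbb P(x_j>z).$$

The variables $M=\#\{j:x_j>z\}$ and $S=z^{-1}\sum_jx_j\mathbf 1\{x_j\le z\}$ are sums of independent $[0,1]$-valued terms, with $\mathbb EM=q$ and $\mathbb ES\le q$. By Chernoff's bounds, with probability at least $1-3e^{-q/8}$ we have $q/2\le M\le2q$ and $S\le2q$.

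Now $\|x\|_1\le\sqrt M\|x\|_2+zS$ and $\|x\|_2\ge z\sqrt M$. On the event above, it follows that
$$\sqrt{\mathsf n(x)}\le\sqrt M+S/\sqrt M\le3\sqrt{2q}.\qquad∎$$

Fix a short path $y$. For each state $j$ on it, define
$$x_j=u_j^{-2}\sum_{m:\,y_m=j}E_m,$$
and set $x_j=0$ for the other states. The path visits at most $d_*\le G$ distinct states. The joint density of the corresponding $u_j$ is therefore at most $(1-1/G)^{-G}\le4$ times the uniform density on the unit cube. Applying Lemma 6 conditionally on $E$ gives $\mathbb P(\mathsf n(x)>18q)\le12e^{-q/8}$, and hence
$$\|\mathsf n(x)\|_{L^p}\le c\,p. \tag{14}$$

It remains to compare $K(y)$ with $\mathsf n(x)$. We may assume that $k=\tau_d$ lies in $[1,N-T]$, since $K(y)=0$ otherwise. Consider sojourn $m$, spent at $j=y_m$.

**Lower bound on the occupation:** We have $-\log(1-\alpha_t(j))\le2\alpha_t(j)\le2u_j^2\beta_t$. By (10), the sum of $\beta_t$ over the sojourn is at least $E_m/(2u_j^2)$. Summing over sojourns gives
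$$O_k\succeq x/2. \tag{15}$$

**Upper bound on the total:** By the maximality of $\tau_m$ in (10), the sum of $\alpha_t(j)$ over the non-firing times of the sojourn is at most $E_m$. Among these times, those with $\alpha_t(j)=u_j^2\beta_t$ contribute at most $E_m/u_j^2$ to $B_k$. The others have $\alpha_t(j)=\alpha$, so there are at most $E_m/\alpha$ of them. There is also one firing time. Since $\beta_t\le\beta_k$ for $t\ge k$, we obtain
$$B_k\le\|x\|_1+\beta_k\sum_{m=0}^d\Big(1+\frac{E_m}\alpha\Big). \tag{16}$$

Let $\mathcal G$ be the event that $\sum_{m=0}^dE_m\le3d_*$. On $\mathcal G$, the sum in (16) is at most $4d_*/\alpha=T/4$. By (9), we then have $B_k\le2\|x\|_1$. Combining this with (15) gives $K(y)\le16\,\mathsf n(x)$ on $\mathcal G$.

Outside $\mathcal G$, we use $K(y)\le d_*$. Since $\mathbb Ee^{E_m/2}=2$, Markov's inequality gives $\mathbb P(\mathcal G^c)\le2^{d+1}e^{-3d_*/2}\le e^{-d_*/2}$. Together with (14), this yields
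$$\|K(y)\|_{L^p}\le16\,\|\mathsf n(x)\|_{L^p}+d_*e^{-d_*/(2p)}\le c\,p,$$
as claimed. ∎
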